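# The Computational Limit of Learning Predictions for Page Migration

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to learn advice for an algorithm with predictions is to bound the prediction error by a convex function and minimize that function online. For page migration, Khodak, Balcan, Talwalkar, and Vassilvitskii use a bound that loses a constant factor and an additive logarithm, and neither loss shrinks with more data. We determine how much of this loss is unavoidable.

Suppose that, on sequences of $n$ requests, the best fixed prediction averages $\ell$ mistakes in its worst window of length $w$. We give an explicit function $G$ and an efficient learner whose average error approaches at most $\ell+(1+o(1))G$. We then prove that no polynomial-time learner reaches $\ell+(1-\varepsilon)G$ unless $\mathsf{NP}=\mathsf{RP}$. The lower bound holds on two points, for all $w\le n^{1-\Omega(1)}$, and for all $\ell$ between a constant and $w/2$. The gap $G$ equals $\ell$ up to $\ell=\frac12\log_2(n/w)$ and is asymptotic to $\sqrt{\ell\log(n/w)}$ for large $\ell$. Without time limits the gap disappears, and we determine the minimax regret up to logarithmic factors.

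## 1 Introduction

The guarantee of an algorithm with predictions depends on how accurate its advice is, so it matters how well that advice can be learned from past instances. Khodak et al. [12] proposed a two-step method: derive a tractable upper bound on the algorithm's cost, then minimize it by online learning. When the advice is discrete, the first step requires a relaxation, and whatever the relaxation loses is paid on every instance.

Page migration is their clearest example of this loss. The advice is a guess of all $n$ requests, and its error is the largest number of wrong guesses among $w$ consecutive ones [11]. If the best fixed guess has average error $\ell$, their learner is guaranteed average error $e\ell+\frac2e\log n$ in the limit. They trace the logarithm to the tail behavior of their randomized predictions, which they do not expect to be significantly improvable. This leaves open whether another relaxation, or a learner that uses no relaxation, could do better.

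We answer this question, including the leading constant. Let $L=\log(n/w)$, with natural logarithms throughout, and define

$$
a^*(b)=1+2b\log\cosh\frac1{2b},\qquad a^*(0)=2,\qquad G(\ell,L)=\inf_{b\ge0}\big\{(a^*(b)-1)\ell+bL\big\}.
$$

**Table 1:** Average error over $T$ instances on a point set $\mathcal K$, split into a persistent term and a term that vanishes with $T$. The $o(1)$ is as $n/w\to\infty$, and the last row assumes $T\ge n/w$ and $w\ge3$.

| Result | Time | Persistent term | Vanishing term |
|---|---|---|---|
| Khodak et al. [12] | polynomial | $e\ell+\frac2e\log n$ | $O(nw\sqrt{\log\lvert\mathcal K\rvert/T})$ |
| Repeat the last instance [19] | polynomial | $2\ell$ | $w/T$ |
| Theorem 3.3 | polynomial | $\ell+(1+o(1))G(\ell,L)$ | $3\sqrt{nw/T}$ |
| Theorem 4.2 (**impossible** unless $\mathsf{NP}=\mathsf{RP}$) | polynomial | $\ell+(1-\varepsilon)G(\ell,L)$ | $\mathrm{poly}(n)/T^{\Omega(1)}$ |
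| Theorem 5.1 | unbounded | $\ell$ | $\tilde\Theta(\sqrt{nw/T})$ |

Our contributions are as follows.

1. **A sharp computational lower bound:** Our main result is that efficient learners cannot improve on the excess error $G(\ell,L)$ by any constant factor, even on i.i.d. instances. It makes no assumption about how the learner works.
2. **A matching learner:** The convex bound of [12] attains this limit when combined with a rounding rule that exaggerates majorities.
3. **The exact trade-off between the two losses:** The boundary of the efficiently attainable guarantees $a\ell+bL$ is the curve $a=a^*(b)$. The logarithm is therefore necessary for every factor $a<2$ and unnecessary at $a=2$. At $b=2/e$, the factor $e$ can be lowered to $1.32$ but not to $1.31$.
4. **Minimax regret:** The optimal regret is $\Theta(\sqrt{nwT})$ for the convex bound and $\tilde\Theta(\sqrt{nwT})$ for the true error, for any number of points. The first improves on [12] by a factor of order $\sqrt{nw\log|\mathcal K|}$.

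## 2 Related work

Indyk et al. [11] introduced page migration with predictions, and Khodak et al. [12] gave the first guarantees for learning these predictions. We know of no earlier lower bound for that learning problem. For warm starts, Sakaue and Oki [18] prove a tight regret lower bound for a convex $\ell_\infty$-type loss, and our statistical lower bound uses a similar random-sign argument. Srinivas and Blum [19] observe that repeating the previous solution is 2-competitive in any metric. The window error is a metric, so attainability of the endpoint $(a,b)=(2,0)$ follows from their observation.

Offline, our problem asks for a median string under a maximum of Hamming distances. Independent rounding [15] is standard for the related closest string problem [13]. Here it gives excess error $O(\sqrt{\ell\log n}+\log n)$, a bound implicit in the proof of [12, Lemma 4.1]. Our upper bound adds the optimal constant at every scale. Hardness results are known for closest string [7], its variants with outliers [2], discrepancy [5], and clustering with several centers in $\ell_\infty$ [6]. These concern other objectives and do not give the threshold studied here.

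Our reduction starts from Label Cover [1, 17]. It uses random label sets and disagreement among many neighbors, as do the set cover reductions of Lund and Yannakakis [14] and Feige [9], along with standard list decoding of Hadamard codes. The new ingredient is a distribution of censored random requests, which preserves the full binomial tail against every prediction that fails to encode a good labeling. Our rounding rule is similar in spirit to the nonlinear predictions used for absolute loss with expert advice [4].

## 3 Problem setup and an efficient learner

**Page migration:** A server receives requests $s\in\mathcal K^n$ from a finite metric space. It pays its distance to each request, plus $D$ times the distance it moves. Fix $\gamma\in(0,1)$ with $w=\gamma D\in[n]$, and call any $w$ consecutive indices in $[n]$ a *window*. The error of a prediction $x\in\mathcal K^n$ is

$$
M_s(x)=\max_{\text{windows }W}\ \sum_{j\in W}1_{x_j\ne s_j}.
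$$

The algorithm of [11] has competitive ratio $(1+\gamma)(1+O(M_s(x)/w))$ when $M_s(x)/w$ is below a small constant. As in [12], the learner's goal is to make $M_s$ small.

An online learner knows $T$, chooses $x_t$, and then sees the instance $s_t$. The sequence $s_1,\dots,s_T$ is arbitrary and fixed in advance, and we write $\bar\ell=\min_x\frac1T\sum_tM_{s_t}(x)$. Polynomial time means polynomial in $n$, $|\mathcal K|$, and $T$.

**The gap function:** For $\rho\in[0,1]$, let

$$
I(\rho)=\sup_{\theta>0}\{\theta\rho-\log\cosh\theta\}=\sum_{i\ge1}\frac{\rho^{2i}}{2i(2i-1)}.
$$

This is the KL divergence of a random sign with mean $\rho$ from a fair sign. Note that $I(1)=\log2$.

**Claim 3.1.** *The function $G$ is concave, nondecreasing in each argument, and homogeneous of degree one. For $\ell,L>0$, the ratio $G(\ell,L)/\ell$ is the largest $\rho\in[0,1]$ with $2\ell I(\rho)\le L$. In particular,*

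$$
\min\{\ell,\sqrt{\ell L/2}\}\le G(\ell,L)\le\min\{\ell,\sqrt{\ell L}\}.
$$

*Moreover, $G=\ell$ when $\ell\le L/(2\log2)$, and $G\sim\sqrt{\ell L}$ as $\ell/L\to\infty$.*

*Proof.* The first sentence holds because $G$ is an infimum of linear functions with nonnegative coefficients. Substituting $\theta=1/(2b)$ gives

$$
G(\ell,L)=\inf_{\theta>0}\frac{2\ell\log\cosh\theta+L}{2\theta}\le\ell.\tag{1}
$$

Hence $\rho\ell\le G$ exactly when $2\ell(\theta\rho-\log\cosh\theta)\le L$ for every $\theta>0$. The rest follows from $\rho^2/2\le I(\rho)\le\rho^2\log2$ and from $I(\rho)\sim\rho^2/2$ near zero. ∎

Informally, $\ell+G$ is the largest number of heads seen in $n/w$ independent runs of $2\ell$ fair coin flips.

**Deriving an upper bound:** We keep the convex relaxation of [12]. For a tuple $p\in\triangle_{\mathcal K}^n$ of distributions over $\mathcal K$, let

$$
U_s(p)=\max_W\sum_{j\in W}(1-p_{j,s_j}).
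$$

This equals $M_s(x)$ when $p$ is the one-hot encoding of $x$. We change how $p$ is turned into a prediction, using a rule $\mathrm{Round}_b$ with parameter $b\ge0$.

For $b=0$, choose a most likely point of each $p_j$. For $b>0$, set

$$
A=\frac{1+e^{1/b}}2,\qquad c=\frac{A\log A}{A-1}\ge1.
$$

If some point has probability $\frac12+\Delta>\frac12$ under $p_j$, raise its probability to $\min\{1,\frac12+c\Delta\}$ and scale the others down proportionally. Otherwise leave $p_j$ unchanged. Then sample the $n$ coordinates independently.

Write $\Lambda=L+2\log(2+L)+3$. The rule has the following guarantee (proof in A.1).

**Lemma 3.2.** *For all $b\ge0$, $p\in\triangle_{\mathcal K}^n$, and $s\in\mathcal K^n$,*

$$
\mathbb E\,M_s(\mathrm{Round}_b(p))\le a^*(b)\,U_s(p)+b\Lambda.
$$

**Learning guarantees:** We learn $p$ by projected online gradient descent (OGD) [21]. The best $b$ depends on the unknown optimal error, so we learn it too, using the composite update of Duchi et al. [8].

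**Theorem 3.3.** *Let $\mathcal K$ be finite and $w\in[n]$.*

1. *For any $\varepsilon>0$ and $\delta\in(0,1)$, a polynomial-time algorithm takes $O\big((nw+w^2\log\frac1\delta)/\varepsilon^2\big)$ samples from a distribution $\mathcal D$ over $\mathcal K^n$ and returns a product distribution $\hat r$. With probability at least $1-\delta$,*
$$
\mathbb E_{x\sim\hat r}\,\mathbb E_{s\sim\mathcal D}M_s(x)\le\ell+G(\ell,\Lambda)+\varepsilon,\qquad\text{where }\ell=\min_x\mathbb E_{s\sim\mathcal D}M_s(x).
$$
2. *On any sequence $s_1,\dots,s_T$, OGD has regret at most $\sqrt{nwT}$ for the losses $U_{s_t}$, and a polynomial-time online learner achieves*
$$
\mathbb E\sum_{t=1}^TM_{s_t}(x_t)\le T\big(\bar\ell+G(\bar\ell,\Lambda)\big)+3\sqrt{nwT}.
$$

*Proof.* We begin with the second part. Each $U_s$ has subgradients with $w$ entries equal to $-1$ and the rest zero. Every point of $\triangle_{\mathcal K}^n$ is within Euclidean distance $\sqrt n$ of the uniform tuple. OGD started there with step-size $\sqrt{n/(wT)}$ thus has regret at most $\sqrt{nwT}$. Its losses $u_t=U_{s_t}(p_t)\in[0,w]$ satisfy $\sum_tu_t\le T\bar\ell+\sqrt{nwT}$.

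The function $a^*$ is continuous and has derivative $-2I(\tanh\frac1{2b})$. It is therefore convex and decreases strictly from 2 toward 1. Its inverse $b^*:(1,2]\to[0,\infty)$ is also convex. Put $\psi=\Lambda b^*$ and $a_1=2$, play $x_t=\mathrm{Round}_{b^*(a_t)}(p_t)$, and update

$$
a_{t+1}=\arg\min_{a\in(1,2]}\Big\{au_t+\psi(a)+\tfrac{w\sqrt T}2(a-a_t)^2\Big\}.
$$

Combine the strong convexity of this objective with $(a_t-a_{t+1})u_t\le\frac{w\sqrt T}2(a_t-a_{t+1})^2+\frac w{2\sqrt T}$. For every $a\in(1,2]$ this gives

$$
a_tu_t+\psi(a_{t+1})\le au_t+\psi(a)+\tfrac{w\sqrt T}2\big[(a-a_t)^2-(a-a_{t+1})^2\big]+\tfrac w{2\sqrt T}.
$$

Sum over $t$, using $\psi(a_1)=0\le\psi(a_{T+1})$. By Lemma 3.2,

$$
\mathbb E\sum_tM_{s_t}(x_t)\le a\sum_tu_t+T\psi(a)+w\sqrt T\le T\big(a\bar\ell+\Lambda b^*(a)\big)+3\sqrt{nwT}.
$$

Minimizing over $a$ proves the second part.

For the first, run OGD on $T$ samples and let $\hat p$ be its average iterate. By online-to-batch conversion [3; 12, Lemma A.1], with probability at least $1-\delta/2$,

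$$
u:=\mathbb E_sU_s(\hat p)\le\ell+\sqrt{nw/T}+O\big(w\sqrt{\log(2/\delta)/T}\big).
$$

The stated sample size makes this at most $\ell+\varepsilon/4$. By Hoeffding's inequality, it also suffices to obtain from fresh samples an estimate $\hat u$ within $\varepsilon/4$ of $u$, with probability at least $1-\delta/2$.

Return the law of $\mathrm{Round}_b(\hat p)$ for the $b$ minimizing $a^*(b)\hat u+b\Lambda$. Since $a^*$ takes values in $(1,2]$, every $b'\ge0$ satisfies

$$
a^*(b)u+b\Lambda\le a^*(b')u+b'\Lambda+\varepsilon/4\le a^*(b')\ell+b'\Lambda+\varepsilon.
$$

Lemma 3.2 completes the proof. ∎

By Claim 3.1, $G(\ell,\Lambda)\le\frac\Lambda LG(\ell,L)=(1+o(1))G(\ell,L)$ as $n/w\to\infty$, uniformly in $\ell$.

## 4 A matching lower bound for all efficient learners

To see where $G$ comes from, place $2\ell$ uniformly random binary requests in each of about $n/w$ separate windows. The relaxation then has value $\ell$, while every prediction has error about $\ell+G$. This example does not constrain a learner, since the best fixed prediction is just as bad.

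We will censor the random requests so that predictions encoding a solution to an NP-hard problem are spared. From here on $\mathcal K=\{\pm1\}$. Larger point sets do not help the learner, because predicting a point that is never requested cannot reduce the error.

**Label Cover:** An instance consists of a bipartite graph $(\mathcal U,\mathcal V,E)$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling $\phi$ assigns labels in $\Sigma$ to $\mathcal U$ and labels in $\Sigma'$ to $\mathcal V$. It satisfies the edge $uv$ if $\pi_{uv}(\phi(u))=\phi(v)$.

We use the following consequence of the PCP theorem and parallel repetition [1, 17]. *For every $\sigma>0$ there are fixed alphabets for which it is NP-hard to distinguish YES instances, where some labeling satisfies every edge, from NO instances, where no labeling satisfies more than a $\sigma$ fraction of the edges.*

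**Parameters:** Fix $\eta\in(0,1)$ and $\delta\in\{2^{-5},2^{-6},\dots\}$. Let $w=w(n)$ and $\ell=\ell(n)$ be integers, computable in time $\mathrm{poly}(n)$, that for all large $n$ satisfy

$$
\ell_0\le\ell\le w/2,\qquad w\le n^{1-\eta}.\tag{2}
$$

Here $\ell_0$ is a sufficiently large constant depending only on $\delta$. Set

$$
h=\delta^{-2},\qquad d=\lceil\delta^{-h}\log(2/\delta)\rceil,\qquad\sigma=\delta/(dh)^2.
$$

Take a Label Cover instance for this $\sigma$. Let $N$ be the maximum of its size and a sufficiently large constant, and put $n=N^{\lceil4/(\eta\delta)\rceil}$.

Write $S=|\Sigma|$ and $G=G(\ell,L)$, and compute an integer $g\in[G-2,G]$. Let $H$ be the least power of two exceeding $S$. Define

$$
m=\text{the largest multiple of }H\text{ that is at most }2\ell-8\delta g,\qquad\rho=(1-\delta)g/\ell.
$$

Repeating the columns of an $H\times H$ Hadamard matrix gives $S+1$ pairwise orthogonal vectors in $\{\pm1\}^m$. We call them $c_0$ and $c_\alpha$ for $\alpha\in\Sigma$.

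**The hard distribution:** Give each $u\in\mathcal U$ its own $R=\lfloor n/(2w|\mathcal U|)\rfloor$ *blocks*. The $i$th block overall consists of the $m$ indices starting at $2w(i-1)+1$. We write $s^B$ for the restriction of $s$ to a block $B$. A request sequence $s\sim\mathcal D$ is drawn as follows.

1. Let $v\in\mathcal V$ be the endpoint of a uniformly random edge. Form $F\subseteq\Sigma'$ by including each label independently with probability $\delta$.
2. Independently draw a uniform $z^B\in\{\pm1\}^m$ for every block $B$.
3. *Keep* $z^B$ if $B$ belongs to a neighbor $u$ of $v$ and
$$
\langle z^B,c_\alpha\rangle\ge-2\delta\rho m\quad\text{for every }\alpha\in\Sigma\text{ with }\pi_{uv}(\alpha)\notin F.
$$
4. Set $s^B=z^B$ if $z^B$ is kept, and $s^B=c_0$ otherwise. All requests outside the blocks are $+1$.

This distribution can be sampled in polynomial time, up to an exponentially small error in choosing the edge. It has the following gap (proof in A.2).

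**Lemma 4.1.** *For a YES instance, some prediction $x$ has $\mathbb E_{s\sim\mathcal D}M_s(x)\le\ell$. For a NO instance, every prediction $x$ has $\mathbb E_{s\sim\mathcal D}M_s(x)\ge\ell+(1-16\delta)G$.*

**Consequences for learning:** A learner that beats the threshold would distinguish these two cases.

**Theorem 4.2.** *For all $\varepsilon,\eta\in(0,1)$ there is an $\ell_0$ such that the following holds for all polynomial-time computable integers $w(n)$ and $\ell(n)$ satisfying (2). Unless $\mathsf{NP}=\mathsf{RP}$, neither guarantee below is achievable for all large $n$, even with randomization and $|\mathcal K|=2$.*

1. *Given samples from any $\mathcal D$ with $\min_x\mathbb E_{s\sim\mathcal D}M_s(x)\le\ell$, an algorithm runs in time $\mathrm{poly}(n)$ and with probability at least $1/2$ returns $\hat x$ such that*
$$
\mathbb E_{s\sim\mathcal D}M_s(\hat x)\le\ell+(1-\varepsilon)G(\ell,L).
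$$
*This remains impossible if the output may be an efficiently samplable distribution over predictions.*
2. *On every sequence $s_1,\dots,s_T$, a polynomial-time online learner achieves*
$$
\mathbb E\sum_{t=1}^TM_{s_t}(x_t)\le T\,\Phi_n(\bar\ell)+\mathrm{poly}(n)\,T^{1-\kappa},
$$
*where $\kappa>0$ is a constant and $\Phi_n$ is any concave nondecreasing function with $\Phi_n(\ell)\le\ell+(1-\varepsilon)G(\ell,L)$.*

*Proof.* Apply Lemma 4.1 with $\delta\le\varepsilon/32$. On a NO instance, every prediction then has expected error at least $\ell+(1-\varepsilon/2)G$. Errors lie in $[0,n]$ and $G\ge1$, so polynomially many independent trials estimate an expected error to within $\varepsilon G/16$ with high probability.

For the first part, run the algorithm a constant number of times and estimate the error of each output. On a YES instance, with probability at least $0.9$, some output has error at most $\ell+(1-\varepsilon)G$. This distinguishes the two cases.

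For the second, give the learner $T$ independent samples from $\mathcal D$. Choose $T=\mathrm{poly}(n)$ large enough that the last term of its guarantee is at most $T\varepsilon G/4$. On a YES instance $\mathbb E\bar\ell\le\ell$, so by Jensen's inequality the learner's expected average error is at most $\ell+(1-3\varepsilon/4)G$. On a NO instance it is at least $\ell+(1-\varepsilon/2)G$, because $x_t$ is independent of $s_t$. Repeating the experiment distinguishes the two cases.

Either algorithm thus gives $\mathsf{NP}\subseteq\mathsf{BPP}$, which is equivalent to $\mathsf{NP}=\mathsf{RP}$. ∎

Taking $\ell$ constant gives $G=\ell$ for large $n$. A factor of $2-\varepsilon$ is therefore hard already for windows of constant length. Taking $\ell$ proportional to $L$ determines the optimal constants in guarantees of the form used in [12].

**Corollary 4.3.** *Let $w(n)\le n^{1-\eta}$ be polynomial-time computable with $w/\log n\to\infty$. Call a pair of constants $a\ge1$, $b\ge0$ attainable if, for some $\kappa>0$ and all large $n$, a polynomial-time learner guarantees*

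$$
\mathbb E\sum_{t=1}^TM_{s_t}(x_t)\le T(a\bar\ell+bL)+\mathrm{poly}(n)\,T^{1-\kappa}.
$$

*The pair is attainable if $a>a^*(b)$ or $a\ge2$. Unless $\mathsf{NP}=\mathsf{RP}$, it is not attainable if $a<a^*(b)$.*

*Proof.* If $a\ge2$, use Theorem 3.3 and $G(\bar\ell,\Lambda)\le\bar\ell$. If $a^*(b)<a<2$, then $b^*(a)<b$. Hence $b^*(a)\Lambda\le bL$ for large $n$, and Theorem 3.3 applies again.

Now let $a<a^*(b)$. By continuity we may increase $b$ slightly and assume $b>0$. Put $\theta=1/(2b)$, $\rho_0=\tanh\theta$, and $\ell^*=L/(2I(\rho_0))$. Claim 3.1 and the identity $I(\rho_0)=\theta\rho_0-\log\cosh\theta$ give

$$
G(\ell^*,L)=\rho_0\ell^*=(a^*(b)-1)\ell^*+bL.
$$

Therefore $a\ell^*+bL=\ell^*+(1-2\varepsilon)G(\ell^*,L)$, where $\varepsilon=(a^*(b)-a)/(2\rho_0)\in(0,\frac12)$.

For large $n$, the integer $\ell=\lceil\ell^*\rceil=\Theta(\log n)$ satisfies both (2) and $a\ell+bL\le\ell+(1-\varepsilon)G(\ell,L)$. Apply Theorem 4.2 with $\Phi_n(y)=ay+bL$. ∎

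## 5 Minimax regret without computational limits

We now show that the gap $G$ is due entirely to computation. We also show that the regret term of Theorem 3.3 has the optimal order for the relaxation.

**Theorem 5.1.** *Let $3\le w\le n$ and $|\mathcal K|\ge2$.*

1. *Every online learner has expected regret $\Omega(\min\{wT,\sqrt{nwT}\})$ on some sequence. This holds both for the losses $U_s$ and for the losses $M_s$.*
2. *Some randomized learner has expected regret $O(\sqrt{nwT}\log^{3/2}(nT))$ for the losses $M_s$.*

*Proof.* For the first part, name two of the points $\pm1$. Let $q=\lfloor w/3\rfloor$ and $k=\min\{T,\lfloor(n+w)/(2w)\rfloor\}$. Place $k$ blocks of length $3q$, the $i$th starting at $2w(i-1)+1$. No window meets two blocks.

Activate one block per round, in cyclic order. In round $t$, fill the three thirds of the active block with $\xi_t$, $\zeta_t$, and $-\zeta_t$, where $\xi_t$ and $\zeta_t$ are independent fair signs. All other requests are $+1$. Under either loss, the learner pays at least $3q/2$ per round in expectation.

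Let $y_i$ be the majority of the $\xi_t$ over the rounds in which block $i$ is active. Consider the prediction that equals $y_i$ on the first third of each block $i$ and $+1$ elsewhere. It makes $q+q1_{\xi_t\ne y_i}$ mistakes in the active block and at most $q$ in any other block. By Khintchine's inequality, the expected regret is at least

$$
\frac q2\sum_{i=1}^k\mathbb E\Big|\sum_{t:\ i\text{ active}}\xi_t\Big|=\Omega(q\sqrt{kT})=\Omega(\min\{wT,\sqrt{nwT}\}).
$$

For the second part we use the sequential chaining bound of Rakhlin et al. [16]. Consider losses in $[0,1]$. Suppose that for each $\beta\in(0,1]$ there are $\mathcal N(\beta)$ rules, each mapping prefixes $(s_1,\dots,s_t)$ to numbers, with the following property: for every action and every sequence, some rule is within $\beta$ of that action's loss in all rounds. Then the minimax regret is at most

$$
8+24\sqrt T\int_{1/T}^1\sqrt{\log\mathcal N(\beta)}\,d\beta.
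$$

We build such rules for $M_s/w$ from a mistake bound, following Zhang [20]. Let $\varphi_{s,W}\in\mathbb R^{n\times\mathcal K}$ be the one-hot encoding of $s$ on $W$, with zeros elsewhere. Extend $U_s$ to all real arrays $p$ by $U_s(p)=\max_W(w-\langle p,\varphi_{s,W}\rangle)$.

Identify a prediction $x$ with its one-hot encoding and start from $p=0$, so that $\|p-x\|^2=n$. Suppose that in round $t$ we have $|U_{s_t}(p)-M_{s_t}(x)|>\beta w$. Then some window $W$ has $|\langle p-x,\varphi_{s_t,W}\rangle|>\beta w$. Adding $\pm\beta\varphi_{s_t,W}$ to $p$, with the appropriate sign, lowers $\|p-x\|^2$ by more than $\beta^2w$. Repeat until the discrepancy in round $t$ is at most $\beta w$.

There are at most $n/(\beta^2w)$ updates in total, each specified by a round, a window, and a sign. Every list of updates defines a rule, which applies the updates listed for rounds up to $t$ and outputs $U_{s_t}(p)/w$. Thus $\log\mathcal N(\beta)\le\frac n{\beta^2w}\log(2nT+1)$. Integrating and multiplying by $w$ gives the result. ∎

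## 6 Conclusion and future work

For page migration, convex relaxation followed by online learning is optimal among efficient methods, provided the rounding is chosen correctly and $\mathsf{NP}\ne\mathsf{RP}$. Its excess error is $G(\ell,\log(n/w))$ to leading order. An inefficient learner removes this excess with only a polylogarithmic increase in the regret term.

Our lower bound concerns the window error, and hence the competitive ratio that this error certifies. It does not rule out learning a good migration policy by optimizing movement and service costs directly. It also requires $w\le n^{1-\Omega(1)}$, and the threshold for longer windows remains open. A further question is whether other algorithms with discrete predictions have similarly exact thresholds.

## A Proofs of main results

### A.1 Proof of Lemma 3.2

Let $x=\mathrm{Round}_b(p)$. If $b=0$, a mistake at index $j$ implies $p_{j,s_j}\le\frac12$. Hence $M_s(x)\le2U_s(p)$, as required. From now on let $b>0$.

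**One coordinate:** Let $r_j$ be the law of $x_j$. We claim that every $y\in\mathcal K$ satisfies

$$
r_{j,y}\ge\min\big\{1,\tfrac12+c(p_{j,y}-\tfrac12)\big\}.
$$

If no point has probability above $\frac12$, this follows from $r_j=p_j$ and $c\ge1$. Otherwise it holds by definition for the point of probability $\frac12+\Delta$. Every other point $y$ then loses mass at most $(c-1)\Delta\le(c-1)(\frac12-p_{j,y})$, which proves the claim.

Since $e^{1/b}-1=2(A-1)$ and $1+u\le e^u$, the claim gives

$$
\mathbb E\,e^{1_{x_j\ne y}/b}=1+2(A-1)(1-r_{j,y})\le\max\big\{1,\ A\big(1+(1-2p_{j,y})\log A\big)\big\}\le A^{2(1-p_{j,y})}.
$$

We have $2b\log A=a^*(b)$. The independent variables

$$
Y_j=\frac{1_{x_j\ne s_j}-a^*(b)(1-p_{j,s_j})}b
$$

therefore satisfy $\mathbb Ee^{Y_j}\le1$, and

$$
M_s(x)\le a^*(b)U_s(p)+b\max_W\sum_{j\in W}Y_j.
$$

**All windows:** Every window contains an index $iw$ with $1\le i\le n/w$. Let $Z_i^-$ be the largest sum of the $Y_j$ over an interval ending at $iw$. Let $Z_i^+$ be the largest such sum over an interval starting at $iw+1$. Empty intervals are allowed in both.

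For each $i$ these two variables are independent. The exponentials of the partial sums form nonnegative supermartingales starting at 1. Ville's maximal inequality (see [10]) thus gives $\Pr(Z_i^\pm\ge z)\le e^{-z}$, and so $\mathbb Ee^{\tau Z_i^\pm}\le1/(1-\tau)$ for $\tau\in(0,1)$. By Jensen's inequality,

$$
\mathbb E\max_W\sum_{j\in W}Y_j\le\frac1\tau\log\sum_i\mathbb Ee^{\tau(Z_i^-+Z_i^+)}\le\frac{L-2\log(1-\tau)}\tau.
$$

At $\tau=\frac{1+L}{2+L}$ the right side is $(L+2\log(2+L))(1+\frac1{1+L})$. This is at most $\Lambda$ because $\log(2+L)\le1+L$. ∎

### A.2 Proof of Lemma 4.1

**Estimates on the parameters:** Claim 3.1 gives $\ell\ge G\ge G^2/\ell\ge\min\{\ell,L/2\}$, and (2) gives $L\ge\eta\log n$. The constants $S$ and $H$ depend only on $\delta$. Taking $\ell_0$ and $N$ large therefore ensures

$$
g\ge(1-\delta)G,\qquad\delta g\ge H,\qquad G^2/\ell\ge4(S+1)/\delta^3.
$$

By the definitions of $m$ and $\rho$, it follows that

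$$
\ell-5\delta g\le\frac m2\le\ell-4\delta g,\qquad(1-6\delta)g\le\frac{\rho m}2\le g,\qquad\rho^2m\ge\frac{G^2}{2\ell}\ge\frac{2(S+1)}{\delta^3}.\tag{3}
$$

The function $I$ is increasing and convex with $I(0)=0$, so Claim 3.1 also gives

$$
mI(\rho)\le2\ell(1-\delta)I(G/\ell)\le(1-\delta)L.\tag{4}
$$

Our choice of $n$ gives

$$
e^{\delta L/2}\ge N^2,\qquad R\ge\frac{e^L}{4N}\ge n^{\eta/2}.\tag{5}
$$

Finally, $m\le w$, so each block lies in a window and no window meets two blocks. Hence

$$
M_s(x)\ge\max_B\frac{m-\langle s^B,x^B\rangle}2,\tag{6}
$$

with equality if $x$ is $+1$ outside the blocks.

**YES instances:** Let $\phi$ satisfy every edge. Set $x^B=c_{\phi(u)}$ on each block of $u$, and set $x$ to $+1$ elsewhere. By orthogonality, a block whose string is not kept contains exactly $m/2$ mistakes.

Suppose $\phi(v)\notin F$. Then $\pi_{uv}(\phi(u))\notin F$ for every neighbor $u$ of $v$. The rule for keeping strings gives $M_s(x)\le m/2+\delta\rho m\le m/2+2\delta g$.

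For every $(v,F)$ we also have $M_s(x)\le(m+Z)/2$, where

$$
Z=\max\big\{0,\ \max_B\,(-\langle z^B,x^B\rangle)\big\}.
$$

There are at most $e^L/2\le e^L-1$ blocks, so $\mathbb Ee^{\theta Z}\le e^L\cosh^m\theta$ for all $\theta>0$. Jensen's inequality, $m\le2\ell$, and (1) give $\mathbb EZ/2\le G\le2g$.

The event $\phi(v)\in F$ has probability $\delta$ and is independent of $Z$. By (3),

$$
\mathbb EM_s(x)\le m/2+2\delta g+\delta\cdot2g\le\ell.
$$

**NO instances:** For $y\in\{\pm1\}^m$, define its *list*

$$
J(y)=\{\alpha\in\Sigma:\langle y,c_\alpha\rangle>\delta m\}.
$$

Orthogonality gives $\sum_\alpha\langle y,c_\alpha\rangle^2\le m^2$, so $|J(y)|\le h$. We first show that enough strings are far from $y$ while passing the test for every label outside its list.

**Claim A.1.** *Let $\mathcal E(y)$ be the set of $z\in\{\pm1\}^m$ such that*

$$
\langle z,y\rangle\le-(1-\delta)\rho m\qquad\text{and}\qquad\langle z,c_\alpha\rangle\ge-2\delta\rho m\ \text{ for all }\alpha\in\Sigma\setminus J(y).
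$$

*A uniform $z$ lies in $\mathcal E(y)$ with probability at least $e^{-1-(1-\delta/2)L}$.*

*Proof.* Let $\mu$ be the uniform distribution, and let $\nu$ be the product distribution with $\mathbb E_\nu z=-\rho y$. Under $\nu$, the mean of $\langle z,y\rangle$ is $-\rho m$. For $\alpha\notin J(y)$, the mean of $\langle z,c_\alpha\rangle$ is at least $-\delta\rho m$. All these inner products have variance at most $m$. Chebyshev's inequality and (3) give

$$
\nu(\mathcal E(y))\ge1-\frac{S+1}{\delta^2\rho^2m}\ge1-\frac\delta2.
$$

By (4) and the data processing inequality,

$$
(1-\delta)L\ge mI(\rho)=\mathrm{KL}(\nu\|\mu)\ge\Big(1-\frac\delta2\Big)\log\frac1{\mu(\mathcal E(y))}-\log2.
$$

The claim follows because $1-\delta\le(1-\delta/2)^2$ and $\log2\le1-\delta/2$. ∎

Next we show that, on a NO instance, some neighbor of $v$ usually has its whole list exempt from the test.

**Claim A.2.** *Fix a NO instance and any sets $J_u\subseteq\Sigma$ of size at most $h$. With probability at least $1-\delta$ over $(v,F)$, some neighbor $u$ of $v$ has $\pi_{uv}(J_u)\subseteq F$.*

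*Proof.* Given $v$, draw independent uniform neighbors $u_1,\dots,u_d$ and put $P_i=\pi_{u_iv}(J_{u_i})$.

Consider the following random labeling. Each $u\in\mathcal U$ takes a uniform label from $J_u$. Independently, each $v\in\mathcal V$ picks a uniform neighbor $u'$ and a uniform $\alpha\in J_{u'}$, and takes the label $\pi_{u'v}(\alpha)$. An arbitrary label is used whenever a list is empty.

Since $u_1v$ is a uniform edge, this labeling satisfies an expected fraction at least $h^{-2}\Pr(P_1\cap P_2\ne\emptyset)$ of the edges. Thus $\Pr(P_1\cap P_2\ne\emptyset)\le h^2\sigma$. The sets $P_1,\dots,P_d$ are therefore pairwise disjoint except with probability $\binom d2h^2\sigma\le\delta/2$.

When they are disjoint, the events $P_i\subseteq F$ are independent, and each has probability at least $\delta^h$. All of them fail with probability at most $\exp(-d\delta^h)\le\delta/2$. ∎

Now fix any prediction $x$. For each $u$, let $J_u$ be the most frequent value of $J(x^B)$ among the blocks of $u$. At least $R/2^S$ of these blocks have list $J_u$.

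Condition on a pair $(v,F)$ for which some neighbor $u$ has $\pi_{uv}(J_u)\subseteq F$. Take a block $B$ of $u$ with list $J_u$. Every label tested in $B$ lies outside $J_u$, so $z^B$ is kept whenever $z^B\in\mathcal E(x^B)$. By independence, Claim A.1, and (5), the probability that no such block has $z^B\in\mathcal E(x^B)$ is at most

$$
\exp\Big(-\frac R{2^S}\,e^{-1-(1-\delta/2)L}\Big)\le\exp\Big(-\frac N{4e\,2^S}\Big)\le\delta
$$

for large $N$. Together with Claim A.2 and (6), this gives

$$
\Pr\Big(M_s(x)\ge\frac m2+(1-\delta)\frac{\rho m}2\Big)\ge1-2\delta.\tag{7}
$$

Because $m$ can be much larger than $G$, we must also show that the error rarely falls below $m/2$. Fix any $(v,F)$ and any neighbor $u$ of $v$. For each block $B$ of $u$, symmetry gives $\langle z^B,x^B\rangle\le0$ with probability at least $1/2$. By Chebyshev's inequality and (3), $z^B$ fails to be kept with probability at most $S/(4\delta^2\rho^2m)\le1/4$.

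Each of these $R$ blocks thus independently contains at least $m/2$ mistakes with probability at least $1/4$. For large $N$, (5) gives

$$
\Pr\big(M_s(x)<m/2\big)\le(3/4)^R\le1/n.\tag{8}
$$

Combining (3), (7), and (8), and using $m\le n$ and $\delta g\ge1$, we obtain

$$
\begin{aligned}
\mathbb EM_s(x)&\ge\frac m2-1+(1-2\delta)(1-\delta)\frac{\rho m}2\\
&\ge\ell-6\delta g+(1-9\delta)g\\
&\ge\ell+(1-16\delta)G.
\end{aligned}
$$

This proves the lemma. ∎
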